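# A trade-off between the mean and the higher moments of the stopping time in sequential anomaly identification with sampling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study anomaly identification among finitely many independent sources under composite hypotheses, familywise error control, and a bound on the ratio of the expected number of observations to the expected stopping time. Known policies minimize the expected stopping time up to $o(L)$, where $e^{-L}$ is the false alarm level. We ask how small this remainder can be. The hypotheses are compact classes of densities that satisfy an exponential moment condition and a projection property. The obstruction lies at *critical* configurations, where the budget just suffices to match full sampling. Suppose that such a configuration has a unique hardest source and admits a smooth perturbation. Then every policy whose stopping time has $p$-th moment uniformly $O(L^p)$, for some $p>2$, exceeds the optimum there by at least a multiple of $L^{(p-2)/(2p-3)}$. Moreover, a uniform variance bound $V\in[L,L^2]$ forces a worst-case excess of order at least $(L^2/V)\log(1+V/L^{3/2})$. For classes of small metric entropy, and $V$ at least a large multiple of $L$, we construct policies that match both bounds up to constant factors and an additive entropy term. This term is polylogarithmic for one-parameter exponential families and Gaussian location mixtures. The trade-off disappears if the hypotheses are simple or the sampling constraint is removed.

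## I. Introduction

A system that monitors many sensors or channels often cannot afford to read all of them all the time. It must find the anomalous ones quickly, while knowing only roughly how regular and anomalous sources behave. Speed is usually measured by the expected stopping time, but a user also needs that time to be predictable. We show that, under a sampling constraint, these two goals can conflict.

For a single source, the remainder in first-order optimality is classical. Let $L$ be the absolute logarithm of the error level. With finitely many distributions, Lorden [5] obtained tests whose excess over the optimal expected sample size is bounded. In one-parameter exponential families, mixture tests have an excess of order $\log L$ (Pollak and Siegmund [6], Pollak [7]). Li and Tan [8] showed that a square-root term appears when the sample size is constrained in probability rather than in expectation.

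For several fully observed sources with simple hypotheses, Liu and Song [4] proved that standard procedures have bounded excess. Under sampling constraints, first-order optimal policies for simple hypotheses were given by Cohen and Zhao [3] and by Tsopelakos and Fellouris [2]. Tsopelakos, Fellouris and Milenkovic [1] extended the latter work to composite, possibly nonparametric, hypotheses. They require that the expected number of observations be at most $K$ times the expected stopping time, and they attain the optimum up to $o(L)$. A general first-order theory of controlled identification is given by Degenne and Serré [9].

These results suggest that the remainder in [1] could be reduced to $O(\log L)$ in parametric models by a more careful sampling rule. We show that this can require a stopping time whose standard deviation is comparable to its mean, even for Gaussian observations. Under the assumptions of Section II, our results are as follows.

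1. We determine the optimal expected stopping time of [1] up to an additive constant (Theorem VII.1).
2. If the model contains a regular critical configuration, we bound from below the worst-case excess of every policy in terms of the $p$-th central moment of its stopping time, for each $p\ge2$ (Theorem V.1). A companion bound holds at each such configuration individually (Theorem V.2).
3. For classes of small entropy, we match the worst-case bound up to constant factors and an additive entropy term (Theorem VII.2).

The reason is that a policy must correct its sampling average by waiting, and a waiting time cannot be negative. It is therefore implicitly estimating the positive part of an unknown quantity by a nonnegative statistic. The difficulty of removing bias for nonsmooth functionals is known from Doss and Sethuraman [10] and Hirano and Porter [11]. The role of nonnegativity is known from Jacob and Thiery [12] and from Bernoulli factories [13]. Our pointwise bound is a constrained risk inequality in the spirit of Brown and Low [14]. Our policies use the inverse-probability weighting of McLeish [15] and Rhee and Glynn [16]. Here the estimation error and the sampling effort are both charged to the same stopping time, and this determines the exponents. To our knowledge the resulting trade-off is new.

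Section II states the problem, Section III collects known results, and Section IV gives an example. Section V contains the lower bounds, Section VI the policies, and Section VII the matching results. Section VIII concludes, and the longer proofs are in the appendices.

We write $[M]:=\{1,\dots,M\}$ and $x^+:=\max(x,0)$, and $D$ for the Kullback–Leibler divergence. The constants $c,C>0$ may change from line to line. They may depend on the classes, on $M,K,r,p$, and on a critical configuration and its perturbation when these are fixed. They never depend on $L$, on the parameters $V,\delta$ below, or on the policy. All statements are for sufficiently large $L$, and $x\asymp y$ means $cy\le x\le Cy$.

## II. Problem formulation

There are $M\ge2$ independent sources. Source $i$ produces iid observations with density $f_i\in\Phi_i=\Phi_i^0\cup\Phi_i^1$, and it is anomalous if $f_i\in\Phi_i^1$. A *configuration* is a vector $\boldsymbol f\in\boldsymbol\Phi:=\prod_i\Phi_i$.

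At each time a policy samples a possibly empty set of sources, chosen from the past observations and independent randomization. It stops at an almost surely finite time $T$ and labels every source. Let $N_i\le T$ be the number of observations it takes from source $i$. Fix $K\in(0,M]$ and $r>0$, and put $\alpha=e^{-L}$, $\beta=e^{-L/r}$. As in [1], a policy belongs to $\mathcal C(\alpha,\beta,K)$ if the following hold under every $\boldsymbol f$.

*Error constraints:* the probability of any false alarm is at most $\alpha$, and that of any missed detection is at most $\beta$.

*Sampling constraint:*
$$\sum_{i=1}^M \mathsf E_{\boldsymbol f}[N_i]\le K\,\mathsf E_{\boldsymbol f}[T].\tag{1}$$

Let $\mathcal J_{\boldsymbol f}$ be the infimum of $\mathsf E_{\boldsymbol f}[T]$ over $\mathcal C(\alpha,\beta,K)$. The *excess* of a policy at $\boldsymbol f$ is $\mathsf E_{\boldsymbol f}[T]-\mathcal J_{\boldsymbol f}$. For $p\ge2$ we study
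$$\mathcal R_p(V):=\inf\,\sup_{\boldsymbol f}\big(\mathsf E_{\boldsymbol f}[T]-\mathcal J_{\boldsymbol f}\big),$$
where the infimum is over the policies in $\mathcal C(\alpha,\beta,K)$ that satisfy
$$\mathsf E_{\boldsymbol f}\big|T-\mathsf E_{\boldsymbol f}[T]\big|^p\le V\quad\text{for all }\boldsymbol f.\tag{2}$$

We use the standard equivalent model in which $X_{i,k}$ is the $k$-th observation taken from source $i$ [21, Sec. 4.6]. Let $\mathcal G_{i,k}$ be generated by $X_{i,1},\dots,X_{i,k}$, the entire sequences of the other sources, and the randomization. Then $N_i$ is a stopping time for $(\mathcal G_{i,k})_k$, and $T$ and the labels are $\mathcal G_{i,N_i}$-measurable.

**Assumptions.** Throughout, we assume the following for each $i$.

(a) $\Phi_i^0$ and $\Phi_i^1$ are disjoint, nonempty, $\mathsf L^1$-compact sets of positive densities.

(b) For some $\eta>0$, we have $\mathsf E_f\exp\{\eta|\log(g/h)(X)|\}\le C$ for all $f,g,h\in\Phi_i$.

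(c) For each $f\in\Phi_i$ there is $f^*$ in the opposite class such that $\int fg/f^*\le1$ for every $g$ in the opposite class.

By Jensen's inequality, $f^*$ minimizes $D(f,\cdot)$ over the opposite class. We set
$$\ell_f:=\log(f/f^*),\qquad I(f):=D(f,f^*).$$
Thus $I$ stands for both information numbers $I_i$ and $J_i$ of [1]. By (a), (b) and Pinsker's inequality, $c\le I\le C$.

Let $H=H(L)$ be the logarithm of the smallest total size of $L^{-2}$-nets of $\Phi_1,\dots,\Phi_M$ in $\mathsf L^1$. Assumptions (b) and (c) are additional to those of [1]. Appendix A shows that (c) holds for convex classes, and verifies (a)–(c) in two models:

- a regular one-parameter exponential family, with two disjoint compact parameter intervals, where $H=O(\log L)$;
- all mixtures of unit-variance Gaussians over each of two disjoint compact intervals of means, where $H=O(\log^2L)$.

**Critical configurations.** Put $b(f):=L$ if $f$ is anomalous and $b(f):=L/r$ otherwise, and let $t_i:=b(f_i)/I(f_i)$. We call $\boldsymbol f$ *critical* if $\sum_it_i=K\max_it_i$. This property does not depend on $L$. A critical configuration is *regular* if, after renumbering the sources, the following hold.

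(i) $t_1>t_i$ for all $i\ge2$.

(ii) There are densities $(g_\theta)_{0\le\theta\le\theta_0}$ in the class of $f_2$, with $g_0=f_2$, such that
$$c\theta\le \frac1{I(g_\theta)}-\frac1{I(g_0)}\le C\theta.$$

(iii) For some $\gamma>0$, the map $\theta\mapsto\log g_\theta(x)+\gamma\theta^2$ is convex for every $x$.

Condition (i) forces $1<K<M$. Condition (iii) holds along any compact segment of natural parameters in a regular exponential family.

## III. Background results

In our notation, the universal asymptotic lower bound of [1] is
$$U(\boldsymbol f):=\max\Big\{\max_it_i,\ \frac1K\sum_it_i\Big\}.$$
It is attained there to first order by probabilistic rules, which sample the sources with estimated probabilities that sum to at most $K$. A configuration is critical exactly when $K$ is the smallest budget for which $U$ equals its value under full sampling.

We call a random variable $G$ *concentrated* (around a number $m$) if
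$$\mathsf P(|G-m|>x)\le C\exp\{-cx^2/(L+x)\},\qquad x>0.$$
A Lipschitz function of $M$ concentrated variables is concentrated. The following facts are standard, and their proofs are recalled in Appendix A.

**Lemma III.1.**

(i) Let $\tau$ be the first time that a random walk reaches a level $b\asymp L$. Suppose its increments $\zeta$ have mean $\mu\ge c$ and $\mathsf Ee^{\eta|\zeta|}\le C$. Then $b/\mu\le\mathsf E\tau\le b/\mu+C$, and $\tau$ is concentrated around $b/\mu$.

(ii) If $G$ is concentrated, then $\|G-\mathsf EG\|_p\le C\sqrt L$. If $\bar G_n$ is the average of the first $n$ of a sequence of independent copies of $G$, then
$$\mathsf P\Big(\sup_{n\ge k}|\bar G_n-\mathsf EG|\ge x\Big)\le2e^{-c_1kx^2/L},\qquad 0<x\le L,\ k\ge1,\tag{3}$$
for a constant $c_1>0$.

## IV. An illustrative example

Let every source be $\mathcal N(\mu,1)$, regular if $\mu\in[-a,0]$ and anomalous if $\mu\in[1,a]$, where $a>1$. For an anomalous source, $I=\mu^2/2$. Take any budget with $1+(M-1)/a^2\le K<M$, and set
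$$\mu_1=1,\qquad \mu_2=\dots=\mu_M=\sqrt{(M-1)/(K-1)}.$$
Then $t_1=2L$ and $\sum_it_i=2KL$. With $g_\theta=\mathcal N(\mu_2-\theta,1)$ and $\gamma=1/2$, this is a regular critical configuration. It remains one when each class is enlarged to all mixtures over its interval, because (c) is linear in $g$.

For the parametric model, the results of Section VII give the following exact orders.

| Requirement on $T$, uniformly in $\boldsymbol f$ | Smallest worst-case excess |
|---|---|
| $\mathrm{Var}(T)\le V$, with $CL\le V\le L^{3/2}$ | $L^{1/2}$ |
| $\mathrm{Var}(T)\le L^{s}$, with $3/2<s\le2$ | $L^{2-s}\log L$ |
| $\mathsf E[T^3]=O(L^3)$ | $L^{1/3}$ |
| $\mathsf E[T^4]=O(L^4)$ | $L^{2/5}$ |

The last two rows have a heuristic explanation. Lowering $\mu_2$ by a large multiple of $\delta/L$ obliges the policy to wait a large multiple of $\delta$ longer on average. A policy with excess $\delta$ at the critical configuration must therefore sometimes detect this change. Detection takes about $(L/\delta)^2$ observations, which it can afford only with probability about $\delta^3/L^2$. Such runs contribute $L^{2p-2}/\delta^{2p-3}$ to the $p$-th moment.

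## V. Universal lower bounds

### A. A refined benchmark

Let $S_i(k):=\sum_{m\le k}\ell_{f_i}(X_{i,m})$, and let $\tau_i$ be the first $k$ with $S_i(k)\ge b(f_i)$. Define
$$B(\boldsymbol f):=\max\Big\{\mathsf E_{\boldsymbol f}\big[\max_i\tau_i\big],\ \frac1K\sum_it_i\Big\}.$$
By Lemma III.1, $B\ge U$, and $B\le U+C$ whenever the largest $t_i$ exceeds the others by $cL$. We state the lower bounds relative to $B$. Theorem VII.1 will show that $B$ and $\mathcal J$ differ by at most a constant.

**Lemma V.1.** If a policy satisfies the error constraints, then $\mathsf P_{\boldsymbol f}(\tau_i-N_i>x)\le Ce^{-cx}$ for all $\boldsymbol f$, $i$ and $x>0$. Consequently,
$$\mathsf E_{\boldsymbol f}(\tau_i-N_i)^+\le C,\qquad 0\le\mathsf E_{\boldsymbol f}(N_i-\tau_i)^+\le\mathsf E_{\boldsymbol f}[N_i]-t_i+C.\tag{4}$$
If the policy also satisfies (1), then $\mathsf E_{\boldsymbol f}[T]\ge B(\boldsymbol f)-C$.

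*Proof:* Write $b=b(f_i)$ and $I=I(f_i)$, and let $F$ be the event that source $i$ is labelled correctly. Then $\mathsf P_{\boldsymbol f}(F^c)\le e^{-cL}$. If $f_i$ is replaced by $f_i^*$, then $F$ is an error and has probability at most $e^{-b}$. Wald's likelihood ratio identity gives
$$\mathsf P_{\boldsymbol f}\big(F,\ S_i(N_i)\le b-Ix/2\big)\le e^{-Ix/2}.$$

Let $x$ be an integer. If $S_i(N_i)>b-Ix/2$ and $\tau_i>N_i+x$, then the $x$ increments after $N_i$ sum to less than $Ix/2$. By the strong Markov property and Bernstein's inequality, this has probability at most $2e^{-cx}$. Hence
$$\mathsf P_{\boldsymbol f}(\tau_i-N_i>x)\le e^{-cL}+Ce^{-cx},$$
which suffices for $x\le2t_i$. For larger $x$, Lemma III.1 gives $\mathsf P_{\boldsymbol f}(\tau_i>x)\le Ce^{-cx}$.

Now (4) follows from $\mathsf E\tau_i\ge t_i$. The last claim follows from (4), (1) and $T\ge\max_iN_i$. ∎

### B. Policies with a moment bound

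Define
$$\Psi_2(V):=\frac{L^2}{V}\log\Big(1+\frac V{L^{3/2}}\Big),\qquad \Psi_p(V):=\min\Big\{\sqrt L,\ \Big(\frac{L^{2p-2}}V\Big)^{\frac1{2p-3}}\Big\}\quad(p>2).$$
Each $\Psi_p$ is nonincreasing and at most $\sqrt L$.

Fix a regular critical configuration $\boldsymbol f$. Let $\boldsymbol f_\theta$ be $\boldsymbol f$ with $f_2$ replaced by $g_\theta$, and write $\mathsf P_\theta,\mathsf E_\theta$ accordingly. For a policy, put $\mathcal E_\theta:=\mathsf E_\theta[T]-B(\boldsymbol f_\theta)$.

**Theorem V.1.** Let $\boldsymbol f$ be a regular critical configuration, $p\ge2$ and $V\ge L^{p/2}$. Every policy in $\mathcal C(\alpha,\beta,K)$ that satisfies (2) at the configurations $\boldsymbol f_\theta$ has
$$\sup_\theta\mathcal E_\theta\ge c\,\Psi_p(V)-C.$$

**Theorem V.2.** Under the same assumptions,
$$\mathcal E_0\ge c\min\Big\{\sqrt{\frac{L}{\log(2VL^{-p/2})}},\ \Big(\frac{L^{2p-2}}V\Big)^{\frac1{2p-3}}\Big\}-C.$$

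The two proofs share a first step. Decrease $\theta_0$ so that $t_2(\theta):=b(g_\theta)/I(g_\theta)\le t_1-cL$ for all $\theta$. By criticality and condition (ii),
$$U(\boldsymbol f_\theta)=\frac1K\Big(t_2(\theta)+\sum_{i\ne2}t_i\Big),\qquad U(\boldsymbol f_\theta)-t_1\asymp L\theta,$$
and $B(\boldsymbol f_\theta)\le U(\boldsymbol f_\theta)+C$. Consider the waiting time
$$\Gamma:=(T-\tau_1)^+,\qquad u(\theta):=\mathsf E_\theta[\Gamma].$$
It is $\mathcal G_{2,N_2}$-measurable. Since $T\ge N_1$, (4) gives $|u(\theta)-(\mathsf E_\theta[T]-t_1)|\le C$. Lemma V.1 gives $\mathcal E_\theta\ge-C$, so
$$cL\theta-C\le u(\theta)\le CL\theta+\mathcal E_\theta+C.\tag{5}$$

**Lemma V.2.** In this setting, suppose that an event $G$ satisfies $\mathsf P_\theta(G)\le q\le1/4$ and $\mathsf E_\theta[\Gamma;G^c]\le u(\theta)/2$. Then $u(\theta)^p\le CVq^{p-1}$.

*Proof:* The positive part is Lipschitz, so $\|\Gamma-u(\theta)\|_p\le2(V^{1/p}+C\sqrt L)\le CV^{1/p}$. By Hölder's inequality,
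$$u(\theta)/2\le\mathsf E_\theta[\Gamma;G]\le q\,u(\theta)+CV^{1/p}q^{1-1/p}.\qquad∎$$

*Proof of Theorem V.1:* Put $\delta:=1+\sup_\theta\mathcal E_\theta^+$. It suffices to show that $\delta\ge c\Psi_p(V)$. Let $\kappa$ be a large constant. If $\kappa\delta>\sqrt L$, there is nothing to prove. Otherwise take any $x\in[\kappa\delta,\sqrt L]$, and set
$$\theta:=\frac xL,\qquad n:=\Big\lfloor\frac{\log(x/\delta)}{4\gamma\theta^2}\Big\rfloor.$$
For large $\kappa$ we have $n\ge4t_1$, and (5) gives
$$u(0)\le C\delta,\qquad u(\theta)\ge cx,\qquad u(2\theta)\le Cx,$$
with constants independent of $\kappa$.

We first show that runs with $N_2\le n$ cannot supply the waiting time required under $\mathsf P_\theta$. By condition (iii), $g_\theta\le e^{\gamma\theta^2}\sqrt{g_0g_{2\theta}}$. The variable $\Gamma\mathbf 1\{N_2\le n\}$ is nonnegative and $\mathcal G_{2,n}$-measurable. The Cauchy–Schwarz inequality therefore gives
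$$\mathsf E_\theta[\Gamma;N_2\le n]\le e^{\gamma n\theta^2}\sqrt{u(0)u(2\theta)}\le Cx(\delta/x)^{1/4}\le u(\theta)/2,$$
once $\kappa$ is large enough.

We next show that longer runs are rare. By (1) and (4),
$$\mathsf E_\theta[N_2]\le K\mathsf E_\theta[T]-\sum_{i\ne2}\mathsf E_\theta[N_i]\le t_2(\theta)+C\delta.$$
Apply (4) under $\boldsymbol f_\theta$, together with the concentration of $\tau_2$. This yields $\mathsf E_\theta(N_2-2t_1)^+\le C\delta$, and hence
$$\mathsf P_\theta(N_2>n)\le C\delta/n\le C/\sqrt L\le1/4.$$
Lemma V.2 now gives $x^p\le CV(\delta/n)^{p-1}$, that is,
$$V\ge c\,x^{2-p}\Big(\frac{L^2}{\delta}\log\frac x\delta\Big)^{p-1}.\tag{6}$$

For $p>2$, take $x=\kappa\delta$. Then $V\ge cL^{2p-2}/\delta^{2p-3}$, as required.

For $p=2$, take $x=\sqrt L$, and put $y=\sqrt L/\delta$ and $v=V/L^{3/2}$. Then (6) reads $y\log y\le Cv$. The function $\phi(v)=v/\log(1+v)$ is increasing, satisfies $\phi(Cv)\le C\phi(v)$ for $C\ge1$, and has $\phi(y\log y)\ge y/2$. Thus $y\le C\phi(v)$, which says that $\delta\ge c\Psi_2(V)$. ∎

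Theorem V.2 assumes nothing about the excess at the neighbors of $\boldsymbol f$. Its proof applies Lemma V.2 to the event that the likelihood ratio of $g_\theta$ to $g_0$ exceeds $e$ before the policy stops. It is given in Appendix B.

### C. Probabilistic sampling rules

For the rules of [1], a bound of order $\sqrt L$ holds without any moment condition.

**Proposition V.1.** Let $\boldsymbol f$ be critical with $t_1>t_i$ for all $i\ge2$. Suppose that policies satisfy the error constraints and sample by comparing fresh uniform variables with probabilities that are determined by the past and sum to at most $K$. Then
$$\liminf_{L\to\infty}\frac{\mathsf E_{\boldsymbol f}[T]-B(\boldsymbol f)}{\sqrt L}\ge\frac{\sigma}{\sqrt{2\pi}},\qquad \sigma^2:=\frac{(K-1)^2\sigma_1^2+\sum_{i\ge2}\sigma_i^2}{K^2},$$
where $\sigma_i^2:=b(f_i)\mathrm{Var}_{f_i}(\ell_{f_i})/(L\,I(f_i)^3)>0$.

*Proof:* We may assume $\mathsf E[T]<\infty$. Condition on the whole array $X=(X_{i,k})$. The number of observations up to time $n$, minus $Kn$, is then a supermartingale with bounded increments. Optional stopping at $T+1$ gives $\sum_i\mathsf E[N_i|X]\le K(\mathsf E[T|X]+1)$. Also $T\ge N_1$. By (4),
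$$\mathsf E[T]\ge\mathsf E\max\Big\{\tau_1,\frac1K\sum_i\tau_i\Big\}-C\ge t_1+\mathsf E\Big(\frac1K\sum_i\tau_i-\tau_1\Big)^+-C.$$
The independent variables $(\tau_i-t_i)/\sqrt L$ converge in law to $\mathcal N(0,\sigma_i^2)$ [20, Ch. 3]. The claim follows from criticality, Fatou's lemma and $B(\boldsymbol f)\le t_1+C$. ∎

## VI. A family of policies

### A. Test statistics and decision rule

Fix finite sets $\mathcal H_i\subseteq\Phi_i$, and put $\rho:=\log\sum_i|\mathcal H_i|$. A *round* begins by sampling all sources simultaneously. It drops source $i$ after
$$N_i^\circ:=\inf\Big\{k:\ \sum_{m\le k}\ell_h(X_{i,m})\ge b(h)+\rho\ \text{ for some }h\in\mathcal H_i\Big\}$$
observations, and gives it the label of such an $h$. The duration of the round and its *overdraft* are
$$T^\circ:=\max_iN_i^\circ,\qquad W:=\frac1K\sum_iN_i^\circ-T^\circ.$$
Put $w:=\mathsf E_{\boldsymbol f}[W]$. We call $\boldsymbol f$ *covered* if each $f_i$ is within $\mathsf L^1$-distance $L^{-2}$ of $\mathcal H_i$.

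**Lemma VI.1.** There is a constant $\epsilon_0>0$ with the following property. Suppose that each $\mathcal H_i$ contains an $\epsilon_0$-net of $\Phi_i$, and that $\rho\le\sqrt L$. Then a round satisfies the error constraints and has finite expected duration under every configuration. If $\boldsymbol f$ is covered, then each $N_i^\circ$ is concentrated around $t_i$, and
$$\mathsf E_{\boldsymbol f}[T^\circ]+w^+\le B(\boldsymbol f)+C\rho.\tag{7}$$

The proof is in Appendix A. We assume the hypotheses of this lemma for the rest of the section.

### B. Meeting the sampling constraint

A *replica* is a round on fresh observations, followed by $\lceil W^+\rceil$ idle instants, where $W$ is its own overdraft. The number of observations in a replica is at most $K$ times its duration.

Each of our policies first runs one round, which fixes the decision. It then runs a bounded number of replicas, of total duration $Q$. Finally it idles for $\lceil Y\rceil$ instants, where $Y\ge0$. Thus
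$$T=T^\circ+Q+\lceil Y\rceil,\qquad \sum_iN_i\le K(T^\circ+W+Q),$$
where $T^\circ$ and $W$ refer to the first round. The policy belongs to $\mathcal C(\alpha,\beta,K)$ provided that
$$\mathsf E_{\boldsymbol f}[Y]\ge w\quad\text{for all }\boldsymbol f.\tag{8}$$

The *plain policy* takes $Q=0$ and $Y=W^+$. It satisfies (8). At a covered $\boldsymbol f$, both $W$ and $T$ are concentrated, so (7) gives
$$\mathsf E_{\boldsymbol f}[T]\le B(\boldsymbol f)+C\sqrt L,\qquad \mathsf E_{\boldsymbol f}|T-\mathsf E_{\boldsymbol f}T|^p\le C_0L^{p/2}\tag{9}$$
for a constant $C_0\ge1$.

To do better, we occasionally measure the mean overdraft accurately. Fix $p\ge2$, $\delta\in[1,\sqrt L]$, and a large constant $\kappa>1$. Put $x_j:=2^j\delta$, and let $d$ be the least $j\ge0$ with $x_j^2\ge\kappa L(j+1)$. Let $\lambda:=d+1$ if $p=2$, and $\lambda:=1$ if $p>2$. For $0\le j\le d$, set
$$k_j:=\Big\lceil\frac{\kappa L}{x_j^2}\Big\rceil,\qquad n_j:=\Big\lceil\frac{\kappa L(j+1)}{x_j^2}\Big\rceil,\qquad q_j:=\frac{\delta^3}{\lambda L^2}\,2^{jp/(p-1)}.$$
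Each replica reports its clipped overdraft $W':=\min(W,x_d)$.

The *calibrated policy* draws one uniform variable $\xi$ on $[0,1]$ and visits the levels $j=d,d-1,\dots,0$ in turn. At level $j$ it proceeds as follows.

1. If $\xi>q_j$, it sets $Y':=0$ and ends the calibration.
2. If $j\ge1$, it runs up to $n_j$ fresh replicas. The level *fails* as soon as the average of the first $n$ reports is below $x_j/2$ for some $n\in[k_j,n_j]$. The policy then moves to level $j-1$. Level $0$ never fails.
3. If the level does not fail, it runs $n_j$ further replicas and lets $\hat Y_j$ be the positive part of their average report. It sets $Y':=\hat Y_j/q_j$ and ends the calibration.

The final idle time is determined by $Y:=(W-x_d)^++Y'$.

**Proposition VI.1.** The calibrated policy belongs to $\mathcal C(\alpha,\beta,K)$. At every covered $\boldsymbol f$,
$$\mathsf E_{\boldsymbol f}[T]\le B(\boldsymbol f)+C(\delta+\rho),\qquad \mathsf E_{\boldsymbol f}|T-\mathsf E_{\boldsymbol f}T|^p\le C\lambda\,\frac{L^{2p-2}}{\delta^{2p-3}}.$$
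Moreover, $\lambda\le C\log(2\sqrt L/\delta)$.

*Proof:* The tests select a level $x_j$ comparable to the mean clipped overdraft. Its positive part is then estimated with little bias, and the weight $1/q_j$ compensates for the rarity of that level. The full proof is in Appendix C. ∎

## VII. Asymptotic optimality

**Theorem VII.1.** Under (a)–(c), $|\mathcal J_{\boldsymbol f}-B(\boldsymbol f)|\le C$ for all $\boldsymbol f\in\boldsymbol\Phi$.

*Proof:* The lower bound is Lemma V.1. For the upper bound, let $\mathcal H_i$ consist of a fixed finite $\epsilon_0$-net together with $f_i$. Then $\rho\le C$ and $\boldsymbol f$ is covered. Apply Proposition VI.1 with $\delta=1$. ∎

All bounds in Section V therefore hold with $\mathcal J$ in place of $B$.

**Theorem VII.2.** Assume (a)–(c) and $H\le\sqrt L$, and suppose that $\boldsymbol\Phi$ contains a regular critical configuration. For $p\ge2$ and $C_0L^{p/2}\le V\le L^{2p-2}$,
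$$c\,\Psi_p(V)-C\ \le\ \mathcal R_p(V)\ \le\ C\big(\Psi_p(V)+H\big).$$

*Proof:* The lower bound follows from Theorems V.1 and VII.1. For the upper bound, take minimal $L^{-2}$-nets, so that $\rho=H$ and every configuration is covered. Put $\delta:=C'\Psi_p(V)$ for a large constant $C'\ge2$. On the stated range, $\delta\ge1$.

If $\delta\ge\sqrt L$, use the plain policy and (9). Otherwise use the calibrated policy, whose excess is at most $C(\delta+H)$. It remains to check (2).

For $p>2$, the moment is at most $CV/(C')^{2p-3}$. For $p=2$, put $v=V/L^{3/2}$. Then
$$\frac{2\sqrt L}\delta=\frac{2v}{C'\log(1+v)}\le1+v,$$
so the variance is at most $C(L^2/\delta)\log(1+v)=CV/C'$. In both cases (2) holds for large $C'$. ∎

For one-parameter exponential families with a regular critical configuration, this gives $\mathcal R_2(V)\asymp\Psi_2(V)$ on the whole range $C_0L\le V\le L^2$, since $\Psi_2\ge\frac12\log L$ there. For the Gaussian mixtures of Section IV, the same holds on $C_0L\le V\le L^2/\log L$.

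**Corollary VII.1.** Assume (a)–(c), let $\boldsymbol f$ be a regular critical configuration, and consider policies in $\mathcal C(\alpha,\beta,K)$ indexed by $L$. Below, $c$ may also depend on the implied constants.

(i) If $\sup_{\boldsymbol g}\mathsf E_{\boldsymbol g}[T^p]=O(L^p)$ for some $p>2$, then
$$\mathsf E_{\boldsymbol f}[T]-\mathcal J_{\boldsymbol f}\ge cL^{(p-2)/(2p-3)}.$$
If $H=O(L^{(p-2)/(2p-3)})$, some policies with this moment bound have excess $O(L^{(p-2)/(2p-3)})$ uniformly on $\boldsymbol\Phi$.

(ii) If $\sup_{\boldsymbol g}\mathrm{Var}_{\boldsymbol g}(T)=O(L)$, then $\mathsf E_{\boldsymbol f}[T]-\mathcal J_{\boldsymbol f}\ge c\sqrt L$.

(iii) If the excess at $\boldsymbol f$ is $O(1)$, or the worst-case excess is $O(\log L)$, then $\sup_{\boldsymbol g}\mathrm{Var}_{\boldsymbol g}(T)\ge cL^2$.

*Proof:* The lower bounds in (i) and (ii), and the first case of (iii), follow from Theorems V.2 and VII.1. The converse in (i) is Theorem VII.2 with $V=L^p$.

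In the second case of (iii), let $V$ be the larger of $L$ and the supremum of the variance, which we may assume finite. Theorem V.1 gives $\Psi_2(V)=O(\log L)$. This forces $V\ge L^{7/4}$. Then $\Psi_2(V)\ge(L^2/4V)\log L$, and the claim follows. ∎

The next result shows that the trade-off needs both a nontrivial budget and composite hypotheses.

**Proposition VII.1.** Assume (a)–(c) and $H\le\sqrt L$. In each of the following cases, $\mathcal R_p(CL^{p/2})\le CH$:

(i) $K\le1$ or $K=M$;

(ii) $\boldsymbol\Phi$ contains no critical configuration;

(iii) all hypotheses are simple, in which case $H=O(1)$.

*Proof:* Use minimal $L^{-2}$-nets. By (7) and Theorem VII.1, the plain policy has excess at most $CH+\mathsf E[W^+]-w^+$.

In case (i), $W$ has constant sign, so $\mathsf E[W^+]=w^+$.

In case (ii), $I$ is continuous by (10) below, so compactness gives $|K^{-1}\sum_it_i-\max_it_i|\ge cL$. By concentration, $|w|\ge cL$. Hence $\mathsf E[W^+]-w^+\le\mathrm{Var}(W)/|w|\le C$.

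In case (iii), the labels determine an estimate $\hat{\boldsymbol f}$ that is wrong with probability at most $\alpha+\beta$. Take $Q=0$ and $Y=1+(\mathsf E_{\hat{\boldsymbol f}}[W])^+$. Since $Y\le CL$, we have $\|Y-1-w^+\|_p\le CL(\alpha+\beta)^{1/p}\le1$. This gives (8) and both required bounds. ∎

## VIII. Conclusion

Near a regular critical configuration, the size of the remainder in [1] is limited by how erratic the stopping time may be. In the Gaussian example, the smallest worst-case excess has order $\sqrt L$ for every variance bound between $C_0L$ and $L^{3/2}$. The classical order $\log L$ is reached only when the variance bound has order $L^2$.

The calibrated policy serves to prove that the lower bounds are tight, and its rare long runs make it unattractive in practice. The plain policy estimates no sampling frequencies, and it has the optimal order of worst-case excess in the setting of Theorem VII.2 whenever $C_0L\le V\le L^{3/2}$ and $p=2$. We have not determined the leading constants, the range $1<p<2$, or the exact order when the entropy term dominates.

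## Appendix A

This appendix verifies the assumptions in our two models and proves Lemmas III.1 and VI.1.

*Verification of the assumptions.* For a convex class, (c) is the usual property of the reverse information projection [17]. A minimizer $f^*$ of $D(f,\cdot)$ exists by compactness and lower semicontinuity. Minimality gives
$$s^{-1}\mathsf E_f\log\big(1+s(g/f^*-1)\big)\le0,\qquad 0<s<1,$$
and (c) follows by monotone convergence as $s\downarrow0$.

In a one-parameter exponential family with log-partition function $\psi$, let $f$ have parameter $\vartheta$. Let $f^*$ correspond to the nearest endpoint $\vartheta^*$ of the opposite interval. If $g$ has parameter $\vartheta'$ in that interval, convexity gives
$$\log\int fg/f^*=\psi(\vartheta+\vartheta'-\vartheta^*)+\psi(\vartheta^*)-\psi(\vartheta)-\psi(\vartheta')\le0.$$

In both models, compactness is proved in [1, App. A]. The two classes are disjoint because they give different means to the sufficient statistic $\mathsf T$. Condition (b) holds because $|\log(g/h)|\le C(1+|\mathsf T|)$ and $\mathsf T$ has a uniformly bounded exponential moment.

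In the parametric model, the map from parameters to $\mathsf L^1$ is Lipschitz by Pinsker's inequality, so $H=O(\log L)$. Gaussian location mixtures over a fixed compact interval have $\epsilon$-entropy $O(\log^2(1/\epsilon))$ in $\mathsf L^1$ [18, Thm. 3.1], so $H=O(\log^2L)$.

*Proof of Lemma III.1:* (i) The bounds on the mean follow from Wald's identity and Lorden's bound $\mathsf E[(\zeta^+)^2]/\mu$ on the mean overshoot [19]. If $|\tau-b/\mu|>x\ge2$, the centered walk has absolute value at least $\mu x/2$ at some time $k\le b/\mu+x$. Bernstein's maximal inequality bounds this probability by $2\exp\{-cx^2/(L+x)\}$.

(ii) Integrating the tail gives $\|G-\mathsf EG\|_k\le C(\sqrt{kL}+k)$ for all $k\ge1$. Expanding the exponential then gives $\mathsf Ee^{s(G-\mathsf EG)}\le e^{C_1Ls^2}$ for $|s|\le1/(2C_1)$, with a suitable constant $C_1$. Apply Ville's inequality to the supermartingale
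$$\exp\{sn(\bar G_n-\mathsf EG)-nC_1Ls^2\}$$
with $s=\pm x/(2C_1L)$. This gives (3). ∎

*Proof of Lemma VI.1:* If $h$ and $f_i$ lie in opposite classes, then $\exp\sum_{m\le k}\ell_h(X_{i,m})$ is a supermartingale by (c). Ville's inequality and a union bound give the error constraints.

Let $f,h$ lie in the same class. By the Cauchy–Schwarz inequality and (b),
$$|\mathsf E_f\ell_g-\mathsf E_h\ell_g|\le\epsilon:=C\|f-h\|_1^{1/2}\quad\text{for every }g\in\Phi_i.$$
By Jensen's inequality and (c), $\mathsf E_h[\ell_f-\ell_h]\le\log\int fh^*/f^*\le0$. Therefore
$$I(f)\le\mathsf E_h\ell_f+\epsilon\le I(h)+\epsilon\le\mathsf E_f\ell_h+2\epsilon.\tag{10}$$
Choose $\epsilon_0$ smaller than the distance between the two classes, and so small that $\|f-h\|_1\le\epsilon_0$ implies $\mathsf E_f\ell_h\ge c$. Then $N_i^\circ$ has finite mean under every configuration.

If $\boldsymbol f$ is covered, (10) provides $h\in\mathcal H_i$ in the class of $f_i$ with $\mathsf E_{f_i}\ell_h\ge I(f_i)-C/L$. The variable $N_i^\circ$ is at most the passage time of the corresponding walk. Lemma III.1 gives $\mathsf EN_i^\circ\le t_i+C\rho$ and, since $\rho\le\sqrt L$, the required upper tail. Lemmas III.1 and V.1 give the lower tail.

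Finally, (4) gives $\mathsf E(N_i^\circ-\tau_i)^+\le C\rho$. Hence $\mathsf ET^\circ\le\mathsf E\max_i\tau_i+C\rho$. Since
$$\mathsf ET^\circ+w^+=\max\Big\{\mathsf ET^\circ,\ \frac1K\sum_i\mathsf EN_i^\circ\Big\},$$
inequality (7) follows. ∎

## Appendix B

*Proof of Theorem V.2:* Put $\delta:=1+\mathcal E_0^+$ and $\theta:=\kappa\delta/L$, where $\kappa$ is a large constant. We may assume that $\delta\le\epsilon\sqrt L$, with $\epsilon$ small in terms of $\kappa$, since otherwise the claim holds. Define
$$\Lambda_k:=\sum_{m\le k}\log\frac{g_\theta}{g_0}(X_{2,m}),\qquad \nu:=\inf\{k:\Lambda_k>1\},\qquad G:=\{\nu\le N_2\}.$$
By a change of measure and (5), for large $\kappa$ we have $u(\theta)\ge\delta$ and
$$\mathsf E_\theta[\Gamma;G^c]\le e\,u(0)\le C\delta\le u(\theta)/2.$$
It remains to bound $\mathsf P_\theta(G)$.

For $s\ge1$ with $(s+1)\theta\le\theta_0$, condition (iii) gives
$$g_\theta^{s+1}/g_0^s\le g_{(s+1)\theta}\,e^{\gamma s(s+1)\theta^2}.$$
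Integrating, and then applying Jensen's inequality with $s=1$, we get
$$\mathsf E_\theta e^{s\Lambda_1}\le e^{2\gamma s^2\theta^2},\qquad D(g_\theta,g_0)\le2\gamma\theta^2.\tag{11}$$

Let $n:=\lceil2t_1\rceil$ and $s:=1/(8\gamma n\theta^2)$. Then $s\ge1$ for small $\epsilon$, and $(s+1)\theta\le C/\kappa\le\theta_0$ for large $\kappa$. By Doob's inequality and (11),
$$\mathsf P_\theta\Big(\max_{k\le n}\Lambda_k>\tfrac12\Big)\le e^{-s/4}\le e^{-cL/\delta^2}.\tag{12}$$

Put $N':=\max\{n,\min(N_2,\nu)\}$ and $Z:=\Lambda_{N'}-\Lambda_n$. If $G$ occurs and the event in (12) does not, then $Z>1/2$. The event $\{N_2>k,\nu>k\}$ belongs to $\mathcal G_{2,k}$, and $\Lambda_k\le1$ on it. Hence
$$\mathsf E_\theta[N'-n]=\sum_{k\ge n}\mathsf P_\theta(N_2>k,\nu>k)\le e\,\mathsf E_0(N_2-n)^+\le C\delta.$$
The last step uses $N_2\le T\le\Gamma+\tau_1$ and the concentration of $\tau_1$.

Wald's identity and (11) give $\mathsf E_\theta Z\le C\theta^2\delta$, and optional stopping gives $\mathsf E_\theta e^{-Z}\le1$. The function $z-1+e^{-z}$ is nonnegative and exceeds $1/10$ for $z>1/2$. Thus $\mathsf P_\theta(Z>1/2)\le C\theta^2\delta$, and
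$$\mathsf P_\theta(G)\le q:=e^{-cL/\delta^2}+C\delta^3/L^2\le1/4.$$

Lemma V.2 gives $\delta^p\le CVq^{p-1}$. If the second term of $q$ is the larger, then $\delta^{2p-3}\ge cL^{2p-2}/V$. Otherwise $y:=L/\delta^2$ satisfies $y^{-p/2}e^{cy}\le CVL^{-p/2}$, so $y\le C\log(2VL^{-p/2})$. In either case the theorem follows. ∎

## Appendix C

*Proof of Proposition VI.1:* Since $\delta^2\le L$ and $\kappa>1$, we have $d\ge1$. The minimality of $d$ gives $x_j^2\le4\kappa L(j+1)$ for all $j\le d$. It follows that $d+1\le C\log(2\sqrt L/\delta)$, that $x_d\le L$, and that
$$n_j\le\frac{5\kappa L(j+1)}{x_j^2},\qquad Lq_d\le\frac{4\kappa\delta(d+1)}{\lambda},\qquad \frac{q_jL^2}{x_j^2}=\frac\delta\lambda\,2^{-j\frac{p-2}{p-1}}.\tag{13}$$
In particular, $q_0\le\dots\le q_d\le1$ for large $L$.

Assign independent replicas in advance to every test and every estimate. Let $j^*$ be the largest level whose test would not fail, and put $r_j:=\mathsf P(j^*=j)$, so that $\sum_jr_j=1$. Because the $q_j$ increase,
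$$Y'=\sum_j\mathbf 1\{j^*=j,\ \xi\le q_j\}\,\hat Y_j/q_j.$$
Here $j^*$, $\xi$ and the $\hat Y_j$ are independent. Put $w':=\mathsf E[W']$, so that $w=\mathsf E(W-x_d)^++w'$.

*Step 1: the constraints.* Under any configuration, Jensen's inequality gives
$$\mathsf EY'=\sum_jr_j\,\mathsf E\hat Y_j\ge w'.$$
Thus (8) holds, and the policy belongs to $\mathcal C(\alpha,\beta,K)$.

*Step 2: the selected level.* From now on, $\boldsymbol f$ is covered. Then $W$ and $W'$ are concentrated with constants independent of $\kappa$, and the duration of a replica has $p$-norm at most $CL$. Put $z_j:=(w')^+/x_j$. For large $\kappa$, (3) gives
$$\mathsf P\big(|\bar W'_{n_j}-w'|\ge x_j/4\big)\le2e^{-c_1\kappa(j+1)/16}\le16^{-j}.\tag{14}$$
If $z_j\le1/4$, level $j$ therefore avoids failure with probability at most $16^{-j}$. In particular, $r_j\le16^{-j}$.

We also have, for every $j$,
$$\mathsf P(j^*\le j)\le Ce^{-z_j^2}.\tag{15}$$
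This is trivial for $z_j<2$. If $z_j\ge2$, then $j<d$ because $w'\le x_d$, and $w'\ge x_{j+1}$. Failure at level $j+1$ then requires $\bar W'_n<w'/2$ for some $n\ge k_{j+1}$. By (3), this has probability at most $2e^{-c_1\kappa z_j^2/16}$, which proves (15) for large $\kappa$.

*Step 3: the mean idle time.* Let $e_j:=\mathsf E\hat Y_j-(w')^+$. We always have $e_j\le C\sqrt{L/n_j}\le Cx_j$. If $z_j>1/4$, then $e_j=\mathsf E(-\bar W'_{n_j})^+$, and the Cauchy–Schwarz inequality with (14) gives $e_j\le Cx_j4^{-j}$. Together with Step 2, this shows that $r_je_j\le C\delta2^{-j}$ for every $j$. Therefore
$$\mathsf EY\le\mathsf E(W-x_d)^++(w')^++C\delta=\max\{w,\ \mathsf E(W-x_d)^+\}+C\delta.$$

If $w\le x_d/2$, the Cauchy–Schwarz inequality and (3) give $\mathsf E(W-x_d)^+\le C\sqrt L\,4^{-d}\le C\delta$. If $w>x_d/2$, then for large $\kappa$
$$\mathsf E(W-x_d)^+\le(w-x_d)^++\mathsf E|W-w|\le(w-x_d)^++x_d/2\le w.$$
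In both cases,
$$\mathsf EY\le w^++C\delta.\tag{16}$$

*Step 4: the mean calibration time.* Let $m_j\le2n_j$ be the expected number of replicas run at level $j$, given that this level is reached with $\xi\le q_j$. Whether a replica is run is independent of that replica. Hence
$$\mathsf EQ\le CL\sum_jq_j\,\mathsf P(j^*\le j)\,m_j.$$
For $p>2$, (13) bounds this by $C\delta\sum_j(j+1)2^{-j(p-2)/(p-1)}\le C\delta$.

For $p=2$ we split the sum. If $z_j\le1/4$, then (3) and (14) give
$$m_j\le k_j+\sum_{n\ge1}2e^{-c_1nx_j^2/(16L)}+16^{-j}n_j\le C\Big(1+\frac L{x_j^2}\Big).$$
By (13), these levels contribute at most $CLq_d+C(d+1)\delta/\lambda\le C\delta$. By (13) and (15), the other levels contribute at most
$$C\sum_{j:\,z_j>1/4}\frac{(j+1)\delta}\lambda\,e^{-z_j^2}\le C\delta,$$
because the $z_j$ form a geometric sequence. Thus $\mathsf EQ\le C\delta$ for every $p\ge2$. Together with (7) and (16), this proves the bound on $\mathsf ET$.

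*Step 5: the moments.* The Marcinkiewicz–Zygmund inequality gives
$$\|\hat Y_j\|_p\le(w')^++C\sqrt{L/n_j}\le Cx_j(1+z_j).$$
Also, $q_j^{1-p}x_j^p=q_0^{1-p}\delta^p$ for every $j$. By (15) and $\sum_jr_j=1$, we have $\sum_jr_j(1+z_j)^p\le C$. Since $\lambda^{p-1}=\lambda$ in both cases, it follows that
$$\mathsf E[(Y')^p]=\sum_jr_jq_j^{1-p}\,\mathsf E[\hat Y_j^p]\le Cq_0^{1-p}\delta^p=C\lambda\frac{L^{2p-2}}{\delta^{2p-3}}.$$

Put $q_{-1}:=0$. On $\{q_{j-1}<\xi\le q_j\}$, replicas are run only at levels $j,\dots,d$. These levels have at most $C(j+1)L/x_j^2$ replicas assigned to them, all independent of $\xi$. Moreover, $Q=0$ if $\xi>q_d$. By Minkowski's inequality,
$$\mathsf E[Q^p]\le C\sum_jq_j\Big(\frac{(j+1)L^2}{x_j^2}\Big)^p\le Cq_0\Big(\frac L\delta\Big)^{2p}\le C\frac{L^{2p-2}}{\delta^{2p-3}}.$$

Finally, $T$ differs by at most one from the sum of $Q$, $Y'$, and the concentrated variable $T^\circ+(W-x_d)^+$. The last of these has $p$-th central moment at most $CL^{p/2}$. Since $\delta\le\sqrt L$, we have $L^{p/2}\le L^{2p-2}/\delta^{2p-3}$, and the moment bound follows. ∎
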